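# Estimating the diffusion coefficient of a Cox–Ingersoll–Ross process under multiplicative noise: a transition at Feller index 1/2

Claude

*Autonomous unpublished manuscript*

**Abstract** A stationary Cox–Ingersoll–Ross process is observed at times $i\delta$, $i=1,\dots,N$, through a lognormal multiplicative noise of level $\rho$. We determine the optimal rate of estimation of its diffusion coefficient for every Feller index $a>0$. With $s=\delta/\rho^2\to0$, the effective sample size is $N\sqrt s$ if $a>1/2$, $N\sqrt s\log(1/s)$ if $a=1/2$, and $Ns^a$ if $a<1/2$. The usual rate for noisy diffusions is therefore beaten exactly when $a\le1/2$. An explicit estimator, built on local means of several sizes, reaches the three rates without knowledge of $a$. For $a<1/2$ and $\rho\to0$, we also obtain the best asymptotic variance in closed form.

**Keywords:** Cox–Ingersoll–Ross process, multiplicative noise, local means, Fisher information, optimal rate.

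## 1. Introduction

Measurement errors slow down the estimation of a diffusion coefficient from high frequency data. For $N$ observations on a fixed interval with Gaussian errors, the optimal rate falls from $N^{1/2}$ to $N^{1/4}$ (Gloter and Jacod (2001), Reiß (2011)). For an ergodic diffusion sampled with step $\delta$, the local means of Favetto (2010) lead to the corresponding rate $(N\sqrt\delta)^{1/2}$ (see Nakakita and Uchida (2019)). Faster rates are known for irregular noise densities (Bibinger et al. (2016)).

One example in Favetto (2010, Section 6.4) lies outside the assumptions of that paper. It is the Cox–Ingersoll–Ross process
$$dX_t=(\kappa X_t+\kappa')\,dt+\lambda\sqrt{X_t}\,dB_t,\qquad \kappa<0,\quad \kappa',\lambda>0,\tag{1.1}$$
observed through $X_{i\delta}\exp(\rho\varepsilon_i)$, where the $\varepsilon_i$ are independent $\mathcal N(0,1)$ variables, independent of $X$. Favetto takes logarithms and averages over blocks of a common size. But this noise shrinks faster than the increments of $X$ as $X$ approaches zero. Can the visits of $X$ near zero improve the rate of estimation of $\lambda$?

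To our knowledge, this question has not been considered. For direct observations of (1.1), see Overbeck and Rydén (1997), Overbeck (1998) and Ning (2026). There, the critical value of the Feller index $a=2\kappa'/\lambda^2$ is $1$, below which $X$ reaches zero, and it concerns the drift. Filtering for related multiplicative models with a fixed step is studied in Chaleyat-Maurel and Genon-Catalot (2006).

We find a second critical value, $a=1/2$. Set $s=\delta/\rho^2$ and
$$n_N=N\varphi(s),\qquad \varphi(s)=\begin{cases}\sqrt s,&a>1/2,\\ \sqrt s\,\log(1/s),&a=1/2,\\ s^a,&a<1/2.\end{cases}\tag{1.2}$$
The optimal rate is $\sqrt{n_N}$ (Corollary 4.1 and Theorem 5.1). If $a<1/2$ and $\rho\to0$, the best asymptotic variance for the relative error on $\lambda^2$ is $1/(n_N\mathcal I)$, where
$$\mathcal I=(2|\kappa|)^a\,\frac{(1-a)\,\Gamma(1-2a)}{2\,\Gamma(1-a)}\tag{1.3}$$
(Corollary 4.1 and Theorem 5.2). On a fixed interval, with $\rho$ fixed and $a<1/2$, the optimal rate is $N^{(1-a)/2}$ on the event that $X$ reaches zero (Theorem 5.3).

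Formula (1.2) has a simple explanation. Near a point $x$, an increment has variance of order $x\delta$ and an error has variance of order $\rho^2x^2$. The natural block size is then $\max(1,\sqrt{x/s})$. The stationary density behaves like $x^{a-1}$ at zero, so the number of such blocks is of order $n_N$. For $a<1/2$ and $\rho$ fixed, however, most blocks lie where $X$ is of order $\delta$. There, the state, its increment and the error have the same size, and no Gaussian approximation holds. We therefore use arithmetic means, for which an identity valid at that scale is available.

Several tools are borrowed. Cancelling the noise through products of overlapping increments goes back to Zhou (1996), and lagged weights are taken from Gloter (2006) and Favetto (2010). The lower bound reveals the process at the ends of blocks, as in Gloter and Jacod (2001), and uses an integration by parts in the spirit of Gobet (2001). The weights of Section 5.2 adapt the spectral method of Reiß (2011).

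Section 2 fixes the setting and Section 3 studies the local means. Lower bounds are stated in Section 4 and estimators in Section 5. Sections 6 and 7 contain examples and remarks. All proofs are in Section 8, and the Appendix recalls the classical facts about (1.1) that they use.

## 2. Assumptions and Notations

Let $v=\lambda^2$. The process $X$ is stationary. Its marginal law $\nu$ is the Gamma law with shape $a$ and rate $2|\kappa|/v$. The level $\rho=\rho_N>0$ is known, so we may normalize the observations as
$$Y_i=X_{i\delta}\,\eta_i,\qquad \eta_i=\exp(\rho\varepsilon_i-\rho^2/2),\qquad i=1,\dots,N,$$
with $\delta=\delta_N$ and $\mathbb E\eta_i=1$. Consider the following conditions.

**(A1)** $\rho\le\bar\rho$ for a constant $\bar\rho$, $s=\delta/\rho^2\to0$, and $N\delta\ge1/2$.

**(A2)** $N\delta\to\infty$ and $N\delta^2=o(\varphi(s))$.

**(B)** $a<1/2$ and $\rho\to0$.

Assumption **(A1)** holds throughout. The second part of **(A2)** is satisfied if $N\delta^{3/2}\to0$.

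We fix $\kappa$ and $a$, and let $v$ vary in a compact subset of $(0,\infty)$, with $\kappa'=av/2$. The lower bounds hold even if $\kappa$ and $a$ are known, and the estimators use neither. Constants $c,C>0$ may depend on $\kappa$, $a$, $\bar\rho$, the compact set and the order of a moment. Inequalities hold for $N$ large enough. In limit statements, $v$ may be a convergent sequence.

We write $\mathbb E_x$ for expectation given $X_0=x$, and $\mathcal F_t=\sigma(X_u,\,u\le t;\ \varepsilon_i,\,i\delta\le t)$. Finally,
$$\bar n=\varphi(s)/\delta\to\infty,\qquad \psi(y)=(1+y)^{-a-1}.$$

## 3. Small sample properties of the local means

A *level* is an integer $\ell\ge0$ such that $z_\ell:=4^\ell s\le1$. At level $\ell$, blocks contain $2^\ell$ observations, and we set
$$\Delta_\ell=2^\ell\delta,\qquad e_\ell=\sqrt{\Delta_\ell/z_\ell}=\rho\,2^{-\ell/2}.$$
Note that $\max_\ell\Delta_\ell\to0$. We drop the index $\ell$ when only one level is involved.

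A *group* consists of six consecutive blocks. For a group starting at time $0$, let $Y_\bullet^k$, $k=0,\dots,5$, be the mean of the $Y_i$ such that $k\Delta<i\delta\le(k+1)\Delta$. Define
$$A=\{z\le Y^0_\bullet+s<4z\},$$
$$Q=\mathbf 1_A\,\frac{(Y_\bullet^3-Y_\bullet^2)(4Y_\bullet^4-Y_\bullet^1-3Y_\bullet^5)}{z\Delta},\qquad D=\mathbf 1_A\,\frac{Y^2_\bullet+Y^3_\bullet}{2z}.\tag{3.1}$$
The first block decides whether the level suits the current state. Set
$$\beta=\mathbb E(Q-vD\mid\mathcal F_\Delta),\qquad \Xi=Q-vD-\beta.$$

**Proposition 3.1.** *We have $|\beta|\le C\Delta\,\mathbf 1_A(1+X_\Delta/z)^2$.*

The bias is of order $\Delta$, and not $\Delta/z$. Indeed, the proof gives $\beta=0$ when $\kappa=0$, whatever $\kappa'$ and $\rho$.

Let $h_\ell(x)=(x+s)/z_\ell+z_\ell/(x+s)$ and
$$H=\sup_{t\le6\Delta}h_\ell(X_t),\qquad W=\frac1{ez}\Big(\sup_{t\le6\Delta}|X_t-X_0|+\max_k|Y_\bullet^k-X_0|\Big).$$

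**Proposition 3.2.** *On $A$, we have $|Q|+D+H+|\beta|/\Delta\le C(1+W)^4$. For every $q\ge0$,*
$$\mathbb E_x\big(\mathbf 1_A(1+W)^q\big)\le C\psi(x/z).\tag{3.2}$$
*Moreover, $\mathbb E_xD\ge c$ for $x\in[3z/2,2z]$.*

Divide the sample into $K=\lfloor N/m\rfloor$ *periods* of $m=\lfloor1/\delta\rfloor$ observations. For each level, cut each period into disjoint consecutive groups and discard the remainder. Let $Q_t^*,D_t^*,\beta_t^*,\Xi_t^*$ be the sums of $Q,D,\beta,\Xi$ over all the groups of all the levels in period $t$. The $\Xi_t^*$ are stationary martingale differences.

**Proposition 3.3.** *We have*
$$c\bar n\le\mathbb ED_1^*\le\|D_1^*\|_2\le C\bar n,\qquad \|\beta_1^*\|_2\le C,\qquad \|\Xi_1^*\|_4\le C\sqrt{\bar n}.$$

## 4. Bounds on the information

Let $I_N(v)$ be the Fisher information of $(Y_1,\dots,Y_N)$ for the parameter $\log v$.

**Theorem 4.1.**

1. *We have $I_N(v)\le Cn_N$.*
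2. *Under **(B)**, $\limsup_N\sup_vI_N(v)/n_N\le\mathcal I$, with $\mathcal I$ given by (1.3).*

Set $v_{N,u}=v(1+u/\sqrt{n_N})$. An estimator $\check v_N$ is *regular* at $v$ if, for each $u$, the law of $\sqrt{n_N}(\check v_N-v_{N,u})/v$ under $v_{N,u}$ converges to a law that does not depend on $u$.

**Corollary 4.1.**

1. *There exists $u>0$ such that, for $N$ large and any estimator $\check v_N$,*
$$\max_{v'\in\{v,\,v_{N,u}\}}\mathbb P_{v'}\big(\sqrt{n_N}\,|\check v_N-v'|\ge uv/2\big)\ge1/3.$$
2. *Under **(B)**, the limit law of a regular estimator has variance at least $1/\mathcal I$.*

## 5. Statistical estimation

### 5.1. Definition and rate of the estimator

Define
$$\hat v_N=\sum_{t=1}^KQ_t^*\Big/\sum_{t=1}^KD_t^*.$$
Here and below, an estimator that is undefined or not positive is replaced by $1$.

**Theorem 5.1.** *Under **(A2)**, for every $a>0$, the sequence $\sqrt{n_N}(\hat v_N-v)$ is tight, and*
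$$\frac{\sum_tD_t^*}{\big(\sum_t(Q_t^*-\hat v_ND_t^*)^2\big)^{1/2}}\,(\hat v_N-v)\xrightarrow{\ \mathcal L\ }\mathcal N(0,1).$$

Confidence intervals are thus available without knowing which case of (1.2) applies.

### 5.2. The best variance under (B)

Fix an integer $M\ge3$. On the subspace $\{u\in\mathbb R^M:\sum_iu_i=\sum_iiu_i=0\}$, consider the quadratic form $u\mapsto\sum_i(\sum_{j\ge i}u_j)^2$. Let $u^1,\dots,u^{M-2}$ be an orthonormal eigenbasis, with eigenvalues $1/\mu_1'\ge\dots\ge1/\mu'_{M-2}$. Put $f_i^k=\sum_{j\ge i}u_j^k$, so that $f^k_1=0$ and $\sum_if_i^k=0$.

A group now consists of $M+1$ consecutive observations, labelled $Y^0,\dots,Y^M$. For $v_0>0$, let $\hat y=Y^0/(v_0s)$ and
$$A=\{1/M\le\hat y\le M\},\qquad b_k=\frac{\mathbf 1_A\,\mu_k'}{Y^0(1+\hat y\mu_k')^2}.$$
Replace (3.1) by
$$Q=\sum_k\frac{b_k}\delta\Big[\Big(\sum_{i=1}^Mu_i^kY^i\Big)^2-(1-\mathrm e^{-\rho^2})\sum_{i=1}^M(u_i^kY^i)^2\Big],\qquad D=\sum_kb_k\sum_{i=2}^M(f_i^k)^2\,\frac{Y^{i-1}+Y^i}2.\tag{5.1}$$
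Take for $v_0$ the estimator of Section 5.1 computed on the first $\lfloor\sqrt K\rfloor$ periods. Let $\tilde v_{N,M}=\sum Q/\sum D$, where the sums run over the disjoint consecutive groups of the periods $t>2\sqrt K$.

**Theorem 5.2.** *Under **(A2)** and **(B)**, $\tilde v_{N,M}$ is regular at every $v$, and*
$$\sqrt{n_N}\,(\tilde v_{N,M}/v-1)\xrightarrow{\ \mathcal L\ }\mathcal N(0,1/\mathcal I_M),\qquad\text{where }\lim_{M\to\infty}\mathcal I_M=\mathcal I.$$

Hence $1/\mathcal I$ is exactly the infimum of the asymptotic variances of regular estimators.

### 5.3. Link with the case of a fixed interval

Suppose that $N\delta=1$ and $a\le1/2$. The event $\Omega_0=\{\min_{t\le1}X_t=0\}$ has a positive probability, which does not depend on $v$.

**Theorem 5.3.** *The sequence $\sqrt{n_N}(\hat v_N-v)\mathbf 1_{\Omega_0}$ is tight. Conversely, there exists $u>0$ such that any sequence of estimators satisfies*
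$$\liminf_N\max_{v'\in\{v,\,v_{N,u}\}}\mathbb P_{v'}\big(\Omega_0,\ \sqrt{n_N}\,|\check v_N-v'|\ge uv/2\big)\ge\mathbb P(\Omega_0)/3.$$

## 6. Examples

A sum of squares of $d$ independent copies of a centred Ornstein–Uhlenbeck process solves (1.1) with $a=d/2$. The critical case is therefore the square of a single Ornstein–Uhlenbeck process.

Table 1 gives the optimal rates for a fixed $\rho$ and $\delta=N^{-3/4}$, a design that satisfies **(A2)**.

| $a>1/2$ | $a=1/2$ | $a=1/4$ | $a=1/10$ |
|---|---|---|---|
| $N^{5/16}$ | $N^{5/16}\sqrt{\log N}$ | $N^{13/32}$ | $N^{37/80}$ |

**Table 1.** Optimal rate for $\lambda^2$. The exponent tends to the noise-free value $1/2$ as $a\to0$.

## 7. Concluding remarks

For $a<1/2$, the optimal rate is already reached at level $0$, where no averaging takes place. That level uses only a fraction of order $s^a$ of the data. For $1/2<a<1$, the process reaches zero but spends too little time near it to change the rate.

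The exact constant is obtained only under **(B)**. For a fixed $\rho$ and $a<1/2$, it should involve a hidden squared Bessel chain, and we have not determined it. The second part of **(A2)** serves only to neglect the bias due to $\kappa$.

## 8. Proofs

For every $q\ge 1$, we have $\|\eta_i-1\|_q\le C\rho$ and $\|1/\eta_i\|_q\le C$.

**Proof of Proposition 3.1** Condition on $\mathcal F_\Delta$ and put $y=X_\Delta$. The two factors of $Q$ involve disjoint sets of errors. We may therefore replace each $Y^k_\bullet$ by the corresponding mean $X^k_\bullet$ of the $X_{i\delta}$. Write
$$X^3_\bullet-X^2_\bullet=\int g\,dX,\qquad 4X^4_\bullet-X^1_\bullet-3X^5_\bullet=\int f\,dX.$$
Here $g$ is the average of $\mathbf 1_{(t_i,t_i+\Delta]}$ over the sampling times $t_i$ of block 2. The function $f$ is bounded, is supported in $[\Delta,6\Delta]$, equals $1$ on the support of $g$, and satisfies $\int f\,dt=0$. Hence
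$$\int f\,dX=\lambda\int f\sqrt X\,dB+\kappa\int f\,(X_t-y)\,dt,$$
$$\int g\,dX=\lambda\int g\sqrt X\,dB+\Delta(\kappa'+\kappa y)+\kappa\int g\,(X_t-y)\,dt.$$
By (A.2), the stochastic integrals and the constant term are at most $Ce(y+z)$ in $L^2$. The two remaining integrals are at most $C\Delta e(y+z)$. With $m(t)=\mathbb E(X_t\mid\mathcal F_\Delta)$, the conditional mean of the product is thus
$$v\int g(t)m(t)\,dt+O\big(z\Delta^2(1+y/z)^2\big).$$
Since $|m''|\le C(1+y)$, the trapezoidal rule on each $(t_i,t_i+\Delta]$ gives
$$\int gm\,dt=\frac\Delta2\,\mathbb E(X^2_\bullet+X^3_\bullet\mid\mathcal F_\Delta)+O\big(\Delta^3(1+y)\big).$$
Divide by $z\Delta$, and use $\Delta\le\bar\rho^2z$ and $z\le1$. □

**Proof of Proposition 3.2** On $A$, we have $|Q|\le16W^2$, $D\le4+2eW$ and $|X_t-Y^0_\bullet|\le ezW$. The last bound gives $(X_t+s)/z\le4+eW$, which also controls $\beta/\Delta$. If $eW\le1/2$, then $z/(X_t+s)\le2$. Otherwise,
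$$z/(X_t+s)\le4^\ell=\rho^4/e^4\le16\bar\rho^4W^4.$$
This proves the first assertion.

By (A.2) and the Marcinkiewicz–Zygmund inequality given $X$, we have $\|W\|_q\le C(1+x/z)$ under $\mathbb P_x$. Let $x\ge z$, and let $\bar\eta$ be the mean of the $\eta_i$ in block 0. On $A$, either $\inf_{t\le\Delta}X_t<x/2$ or $\bar\eta\le8z/x$. Both events have probability at most $C(z/x)^{q'}$ for every $q'$. This follows from (A.2) for the first, and from $\mathbb E\bar\eta^{-q'}\le\mathbb E\eta_1^{-q'}$ for the second. The Cauchy–Schwarz inequality yields (3.2).

Let $x\in[3z/2,2z]$. If $eW\le1/4$, then $A$ holds and $D\ge1$. This event has probability at least $1/2$ when $e\le e_0$, for a small constant $e_0$. When $e>e_0$, the level is bounded and $\rho\in[e_0,\bar\rho]$. The process $X_{\delta t}/\delta$ solves (1.1) with $\kappa\delta$ in place of $\kappa$, and $x/\delta$ and $z/\delta$ stay in a compact subset of $(0,\infty)$. Its transition density is positive and continuous in all its arguments, including at $\kappa\delta=0$. So, with probability at least $c$, all the observations of the group lie in $[3z/2,2z]$, and then $D\ge1$. □

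Set $a_0=\min(a,3/4)$ and $w_\ell=z_\ell^{a_0}/\Delta_\ell$. Then $w_\ell\ge\bar\rho^{-2}$, and summing geometric series gives
$$c\bar n\le\sum_\ell z_\ell^a/\Delta_\ell\le\sum_\ell w_\ell\le C\bar n.\tag{8.1}$$

**Lemma 8.1.** *Consider consecutive groups of level $\ell$, whose starting times $t_j$ lie in an interval of length $h\le1$. Let $\zeta_j\ge0$ be measurable at the end of group $j$, with $\mathbb E(\zeta_j+\zeta_j^2\mid\mathcal F_{t_j})\le C\psi(X_{t_j}/z)$. For any initial law of $X$,*
$$\mathbb E\Big(\sum_j\zeta_j\Big)^2\le C\,(1+h^{1-a_0}w_\ell)\sum_j\mathbb E\,\psi(X_{t_j}/z).$$
*In particular, under stationarity, $\|\sum_j\zeta_j\|_2\le Cw_\ell$.*

**Proof of Lemma 8.1** Diagonal and adjacent terms contribute at most $3\sum_j\mathbb E\zeta_j^2$. For $k\ge1$, (A.3) gives
$$\mathbb E(\zeta_{j+1+k}\mid\mathcal F_{t_{j+1}})\le C\min\{1,(z/(k\Delta))^a\}\le C(z/(k\Delta))^{a_0}.$$
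The sum of these bounds over $k\le h/\Delta$ is at most $Ch^{1-a_0}w_\ell$. For the last assertion, use $\nu(\psi(\cdot/z))\le Cz^a$. □

**Proof of Proposition 3.3** The lower bound follows from Proposition 3.2, from $\nu([3z/2,2z])\ge cz^a$ and from (8.1). The upper bounds for $D_1^*$ and $\beta_1^*$ follow from Lemma 8.1 applied to $D$ and $|\beta|/\Delta$, since $\sum_\ell\Delta_\ell w_\ell\le C$.

For $\Xi_1^*$, the triangle inequality over levels would lose a logarithmic factor when $a=1/2$. Instead, let $d_{\ell,i}=\mathbb E(\Xi\mid\mathcal F_{i\delta})-\mathbb E(\Xi\mid\mathcal F_{(i-1)\delta})$, where $\Xi$ belongs to the group of level $\ell$ containing observation $i$. Set $d_{\ell,i}=0$ if there is no such group. Then $\Xi_1^*=\sum_i\sum_\ell d_{\ell,i}$. As $\sum_\ell1/h_\ell(x)\le3$ for all $x$,
$$\Big(\sum_\ell d_{\ell,i}\Big)^2\le3\sum_\ell h_\ell(X_{i\delta})\,d_{\ell,i}^2.$$
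For each group, put $\zeta=H\sum_id_{\ell,i}^2$, the sum running over its observations. This variable vanishes outside $A$. It satisfies the hypothesis of Lemma 8.1, by the Cauchy–Schwarz and Burkholder inequalities and Proposition 3.2. A second use of Burkholder's inequality gives
$$\|\Xi_1^*\|_4^2\le C\sum_\ell\Big\|\sum_{\text{groups of level }\ell}\zeta\,\Big\|_2\le C\sum_\ell w_\ell\le C\bar n.\qquad\square$$

We turn to the information. Set $\alpha=\mathrm e^{\kappa\delta/2}$, $\tilde\delta=(\mathrm e^{\kappa\delta}-1)/\kappa$ and $R_i=2\sqrt{X_{i\delta}/\tilde\delta}$. By (A.1), the chain $(R_i)$ has transition density
$$\frac1{\sqrt{2\pi v}}\Big(\frac{r'}{\alpha r}\Big)^{a-1/2}\exp\Big(-\frac{(r'-\alpha r)^2}{2v}+G\Big(\frac{\alpha rr'}v\Big)\Big),\tag{8.2}$$
where $G(u)=\log(\sqrt{2\pi u}\,\mathrm e^{-u}I_{a-1}(u))$. The expansions of the Bessel function at zero and infinity show that $G(\infty)=0$, and that $\gamma(u)=uG'(u)$ satisfies $|\gamma(u)|\le C/(1+u)$. Define
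$$S_i=\frac{R_i-\alpha^iR_0}{\sqrt v},\qquad \xi_i=S_i-\alpha S_{i-1},\qquad \gamma_i=\gamma\Big(\frac{\alpha R_{i-1}R_i}v\Big).$$
The score of the $i$-th transition for $\log v$ is $\sigma_i=\frac12(\xi_i^2-1)-\gamma_i$. From (A.2) and $|\sqrt u-\sqrt{u'}|\le\min(|u-u'|/\sqrt{u'},\,|u-u'|^{1/2})$, we get, uniformly in the starting point,
$$\|S_i\|_q\le C\sqrt i\quad(i\delta\le1),\qquad \|\xi_i\|_q+\|\sigma_i\|_q\le C.\tag{8.3}$$
The information of a block of length $p$ with revealed ends is
$$J_p(x)=\mathbb E_x\Big[\mathbb E_x\Big(\sum_{i=1}^p\sigma_i\Bigm|R_p,Y_1,\dots,Y_{p-1}\Big)^2\Big].$$

**Lemma 8.2.** *We have $J_1(x)\le C$ for all $x>0$. If $x>s$ and $p=p_0(x):=\lceil\sqrt{(x\wedge1)/s}\,\rceil$, then $J_p(x)\le C$.*

**Proof of Lemma 8.2** The first bound follows from (8.3). For the second, let $r=R_0$. Then $2\le p\le\rho r$, and $p\delta\to0$ uniformly in $x$. Put
$$\Lambda=\sum_{k=1}^p\alpha^{2(p-k)}\ge cp,\qquad c_i=\Lambda^{-1}\sum_{k=1}^i\alpha^{i+p-2k},\qquad V_i=\frac{\sqrt v}2\,(S_i-c_iS_p).$$
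We have $V_0=V_p=0$, $\|V_i\|_q\le C\sqrt p$, $\partial V_i/\partial R_i=1/2$ for $0<i<p$, and
$$(V_i-\alpha V_{i-1})/\sqrt v=\tfrac12\big(\xi_i-\alpha^{p-i}S_p/\Lambda\big).\tag{8.4}$$

Let $\pi$ be the joint density of $(R_1,\dots,R_p,Y_1,\dots,Y_{p-1})$. Take a smooth $\chi$ with values in $[0,1]$, equal to $0$ on $[0,1/4]$ and to $1$ on $[1/2,\infty)$. Set
$$T=\frac1\pi\sum_{i=1}^{p-1}\frac\partial{\partial R_i}\big(\chi(R_i/r)\,V_i\,\pi\big).$$
Each term is integrable. Integrating the $i$-th term in $R_i$ shows that $\mathbb E_x(T\mid R_p,Y_1,\dots,Y_{p-1})=0$. Therefore $J_p(x)\le\|\sum_i\sigma_i+T\|_2^2$.

The noise densities contribute to $T$ the term
$$\sum_{i=1}^{p-1}\chi(R_i/r)\,V_i\,\frac{2\varepsilon_i}{\rho R_i},$$
whose second moment is at most $Cp^2/(\rho r)^2\le C$. Let $T'$ be the rest of $\sum_i\sigma_i+T$, and let $E=\{\min_{i\le p}R_i\ge r/2\}$. The power factors in (8.2) telescope, so their product does not depend on $R_1,\dots,R_{p-1}$. Using (8.4) and $\sum_i\alpha^{p-i}\xi_i=S_p$, we find that, on $E$,
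$$T'=\frac12\Big(\frac{S_p^2}\Lambda-1\Big)-\sum_{i=1}^p\gamma_i+\sum_{i=1}^{p-1}\frac{V_i}{R_i}(\gamma_i+\gamma_{i+1}).$$
Hence $\|T'\mathbf 1_E\|_2\le C+Cpr^{-2}(1+\sqrt p/r)\le C$. On the whole space, a term by term bound gives $\|T'\|_4\le Cp^{3/2}$. By (8.3), $\mathbb P_x(E^c)\le Cp(\sqrt p/r)^{14}\le Cp^{-6}$. Thus $\|T'\mathbf 1_{E^c}\|_2\le C$. □

For $M\ge3$, let $\mu_k=4\sin^2(k\pi/2M)$, and define
$$j(y)=\frac1{2\pi}\int_0^\pi\frac{d\omega}{(1+4y\sin^2(\omega/2))^2}.$$
The integrand is decreasing in $\omega$, so
$$2Mj(y)\le\sum_{k=0}^{M-1}(1+y\mu_k)^{-2}\le2Mj(y)+1.\tag{8.5}$$
Fubini's theorem and two Beta integrals give, for $a<1/2$,
$$\frac{(2|\kappa|)^a}{\Gamma(a)}\int_0^\infty j(y)\,y^{a-1}dy=(2|\kappa|)^a\,\frac{\Gamma(2-a)}{2\pi}\int_0^\pi\frac{d\omega}{(2\sin(\omega/2))^{2a}}=\mathcal I.\tag{8.6}$$
Under $\nu$, the variable $y=x/(vs)$ has density
$$(2|\kappa|s)^a\,y^{a-1}\mathrm e^{-2|\kappa|sy}/\Gamma(a).\tag{8.7}$$

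**Lemma 8.3.** *If $\rho\to0$ and $x/(vs)\to y\in(0,\infty)$, then $J_M(x)\to\frac12\sum_{k=0}^{M-1}(1+y\mu_k)^{-2}$.*

**Proof of Lemma 8.3** Here $r=R_0\to\infty$, $2\sqrt v/(\rho r)\to y^{-1/2}$ and $\delta/\rho\to0$. Observing $Y_i$ is equivalent to observing
$$U_i=\frac{\log(Y_i/x)+\rho^2/2}\rho=\frac2\rho\log\Big(\alpha^i+\frac{\sqrt v\,S_i}r\Big)+\varepsilon_i.$$
By (8.2) and Scheffé's lemma, the law of $(S,U)$ converges in total variation. In the limit, $S$ is a standard Gaussian random walk and
$$U_i=S_i/\sqrt y+\varepsilon_i.\tag{8.8}$$
As a function of $S$, the score converges pointwise to $\frac12\sum_i((S_i-S_{i-1})^2-1)$. It is bounded in $L^4$, so it may be truncated at a level $L$ with an error that vanishes uniformly as $L\to\infty$. After truncation, the numerator and denominator defining its conditional expectation converge in $L^1$. The map $(u,w)\mapsto u^2/w$ is Lipschitz on $\{|u|\le Lw\}$. Hence $J_M(x)$ converges to its value in the limit model.

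In that model, the bridge $(S_i-iS_M/M)_{0<i<M}$ has covariance eigenvalues $1/\mu_k$, $1\le k<M$. Let $Z_k$ be its standardized coordinates, and $Z_0=S_M/\sqrt M$. The score is $\frac12\sum_{k=0}^{M-1}(Z_k^2-1)$. We observe $Z_0$, and the variables $Z_k/\sqrt{y\mu_k}$ with independent standard Gaussian errors. The squared correlation between $Z_k$ and its observation is $(1+y\mu_k)^{-1}$. So the conditional mean of $Z_k^2-1$ has variance $2(1+y\mu_k)^{-2}$. □

**Proof of Theorem 4.1** The score of $X_0$ is $\sigma_0=2|\kappa|X_0/v-a$, with variance $a$. The score of the data is $\mathbb E(\sum_{i=0}^N\sigma_i\mid Y_1,\dots,Y_N)$.

Let $p(\cdot)$ take positive integer values, with $\max p=o(N)$. Put $i_0=0$ and $i_{k+1}=i_k+p(X_{i_k\delta})$, and stop at the first $i_k\ge N$. The sum of the scores may be extended to this last index, because the added terms are martingale differences. Now condition on the larger $\sigma$-field generated by the $X_{i_k\delta}$ and all the $Y_i$ up to this index. Given their ends, the blocks are independent, and their conditional scores are martingale differences. Thus
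$$I_N(v)\le a+\mathbb E\sum_{k:\,i_k<N}J_{p(X_{i_k\delta})}(X_{i_k\delta}).$$
By the Markov property and stationarity, for any $F\ge0$,
$$J_{p(x)}(x)\le\mathbb E_x\sum_{i=0}^{p(x)-1}F(X_{i\delta})\ \text{ for all }x\quad\Longrightarrow\quad I_N(v)\le a+(N+\max p)\,\nu(F).\tag{8.9}$$

For $M\ge1$, the function $F_M(x)=\big(\sqrt M+\sqrt{(x\wedge1)/s}\big)^{-1}$ is convex and nonincreasing. If $x>Ms$ and $i<p_0(x)$, then $\mathbb E_xX_{i\delta}\le x+\kappa'i\delta\le Cx$. Jensen's inequality gives
$$\mathbb E_x\sum_{i=0}^{p_0(x)-1}F_M(X_{i\delta})\ge c\qquad(x>Ms),\tag{8.10}$$
with $c$ independent of $M$ as soon as $Ms\le1$.

For point 1, take $p=p_0$, which equals $1$ on $(0,s]$, where $F_1\ge1/2$. By Lemma 8.2 and (8.10), the choice $F=CF_1$ is admissible in (8.9). Moreover,
$$\nu(F_1)\le C\Big(s^a+\sqrt s\int_s^1x^{a-3/2}dx+\sqrt s\Big)\le C\varphi(s).$$

For point 2, fix $M\ge3$. Take $p=1$ on $(0,s/M)$, $p=M$ on $[s/M,Ms]$, and $p=p_0$ beyond. Let
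$$F(x)=C\mathbf 1_{\{x<s/M\}}+CF_M(x)+\Big(j\Big(\frac x{vs}\Big)+\frac1M\Big)\mathbf 1_{\{x\le2Ms\}},$$
with $C$ independent of $M$. The hypothesis of (8.9) holds in the two outer ranges, by Lemma 8.2 and (8.10). Uniformly in the middle range, $X_{i\delta}/x\to1$ in probability for $i<M$. The right side of the hypothesis is then at least $Mj(x/(vs))+1-o(1)$. By Lemma 8.3 and (8.5), the left side is at most $Mj(x/(vs))+1/2+o(1)$. So (8.9) applies for large $N$. Using (8.6), (8.7) and $\nu(F_M)\le C(M^{a-1/2}s^a+\sqrt s)$, we obtain
$$\limsup_N\sup_v\frac{I_N(v)}{n_N}\le\mathcal I+C\big(M^{-a}+M^{a-1/2}+M^{a-1}\big).$$
Let $M\to\infty$. □

**Proof of Corollary 4.1** Let $d_H$ be the $L^2$ distance between square roots of densities. The density of the hidden sample is smooth in $v$, with a score locally bounded in $L^2$. By Fubini's theorem, the density of the data is absolutely continuous in $v$. Consequently,
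$$d_H(\mathbb P_v,\mathbb P_{v'})\le\tfrac12\,|\log(v'/v)|\,\sup\sqrt{I_N},\tag{8.11}$$
the supremum being taken between $v$ and $v'$. The total variation distance between the laws under $v$ and $v_{N,u}$ is therefore at most $Cu$. The two probabilities in point 1 sum to at least $1-Cu$, and it suffices to take $u$ small.

Let $\mathcal L$ be the limit law of a regular estimator, with finite variance $\tau^2$, and let $\mathcal L_u$ be its translate by $u$. The distance $d_H$ decreases under measurable maps and is weakly lower semicontinuous. Hence $d_H(\mathcal L,\mathcal L_u)\le|u|\sqrt{\mathcal I}/2$. Integrate the identity function, centred halfway between the two means, against $\mathcal L_u-\mathcal L$. The Cauchy–Schwarz inequality gives
$$|u|\le2\,d_H(\mathcal L,\mathcal L_u)\sqrt{\tau^2+u^2/4}.$$
Letting $u\to0$ yields $\tau^2\ge1/\mathcal I$. □

**Proof of Theorem 5.1** We first show that $\mathbb E(\Xi_1^*)^2\ge c\bar n$. Otherwise, along a subsequence, $Z=(Q_1^*-vD_1^*)/\sqrt{\bar n}$ tends to zero in $\mathbb P_v$-probability. Let $v'=v+u/\sqrt{\bar n}$ with $0<u<1$. Applying (8.11) to one period gives $\mathbb P_{v'}(|Z|>u^2)\le Cu^2+o(1)$. Under $v'$, we have
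$$Z=(\Xi_1^*+\beta_1^*)/\sqrt{\bar n}+uD_1^*/\bar n.$$
Proposition 3.3 and Hölder's inequality then give
$$cu-o(1)\le\mathbb E_{v'}Z\le u^2+C(u^{3/2}+u^2)+o(1).$$
This is impossible for small $u$.

By (A.4), correlations between functions of distinct periods decay geometrically, uniformly in $N$. Proposition 3.3 and Chebyshev's inequality give
$$\frac{\sum_tD_t^*}{K\,\mathbb ED_1^*}\xrightarrow{\mathbb P}1,\qquad \frac{\sum_t(\Xi_t^*)^2}{K\,\mathbb E(\Xi_1^*)^2}\xrightarrow{\mathbb P}1.$$
The fourth moment bound gives Lyapunov's condition. By the martingale central limit theorem (Hall and Heyde (1980), Theorem 3.2),
$$\sum_t\Xi_t^*\Big/\sqrt{K\,\mathbb E(\Xi_1^*)^2}\xrightarrow{\ \mathcal L\ }\mathcal N(0,1).$$
Moreover $K\bar n\sim n_N$, and $\sum_t\beta_t^*=O_P(K)=o_P(\sqrt{n_N})$ by **(A2)**. With probability tending to one,
$$\hat v_N-v=\sum_t(\Xi_t^*+\beta_t^*)\Big/\sum_tD_t^*,$$
which proves tightness. Finally, the Euclidean norms of $(Q_t^*-\hat v_ND_t^*)_t$ and $(\Xi_t^*)_t$ differ by $O_P(\sqrt K+\sqrt{\bar n})=o_P(\sqrt{n_N})$. □

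**Proof of Theorem 5.2** Constants may now depend on $M$. The pilot $v_0$ is consistent by Theorem 5.1. By absolute regularity, it is asymptotically independent, in total variation, of the periods $t>2\sqrt K$. It therefore suffices to treat deterministic sequences $v_0$ and $v$ with a common limit. This also gives regularity.

Given $X$, the bracket in (5.1) has mean $(\int f^k\,dX)^2$. Here $f^k$ is the step function equal to $f^k_i$ between the times of $Y^{i-1}$ and $Y^i$. Its integral is zero, so the proof of Proposition 3.1 applies with $f=g=f^k$, $z=s$, $\Delta=\delta$ and $e=\rho$. Define $W$ with the $Y^i$ in place of the local means. Then $|Q|+D\le C\mathbf 1_A(1+W)^2$, and (3.2) holds by the same proof, since $Y^0\le Cs$ on $A$. The upper bounds of Proposition 3.3 follow, now with a single level.

Start a group at $x$, with $x/(vs)\to y$. Then $Y^i/x\to1$ in probability. By (8.8), the variables $\sum_iu_i^kY^i/(\rho x)$ converge jointly to independent centred Gaussian variables, with variances $1+1/(y\mu_k')$. Put $k_M(y)=\sum_k(1+y\mu_k')^{-2}$. For $1/M<y<M$, we deduce that
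$$D\xrightarrow{\mathbb P}k_M(y),\qquad \Xi\xrightarrow{\mathcal L}v\sum_k\frac{Z_k^2-1}{1+y\mu_k'},$$
with independent standard Gaussian $Z_k$. The second limit has variance $2v^2k_M(y)$. Both limits vanish for $y\notin[1/M,M]$. Bound (3.2) gives convergence of moments and domination in $y$. By (8.7) and the orthogonality of the $\Xi$ of distinct groups,
$$\mathbb ED_1^*\sim2\,\mathcal I_M\bar n,\qquad \mathbb E(\Xi_1^*)^2\sim4v^2\,\mathcal I_M\bar n,$$
where
$$\mathcal I_M=\frac{(2|\kappa|)^a}{2(M+1)\Gamma(a)}\int_{1/M}^Mk_M(y)\,y^{a-1}dy.$$
The central limit argument used for Theorem 5.1 now gives the variance $1/\mathcal I_M$.

On $\{\sum_iu_i=0\}$, the quadratic form of Section 5.2 has eigenvalues $1/\mu_k$, $1\le k<M$. Cauchy's interlacing theorem gives $\mu_k\le\mu_k'\le\mu_{k+1}$. By (8.5), $2Mj-2\le k_M\le2Mj$. Then (8.6) shows that $\mathcal I_M\to\mathcal I$. □

**Proof of Theorem 5.3** There is one period, and $\bar n=n_N$. By Proposition 3.3, tightness follows once $D_1^*/\bar n$ is bounded away from zero in probability on $\Omega_0$.

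Fix $h\in(0,1/2)$, and let $\tau$ be a stopping time with $X_\tau=0$. Let $D(\tau)$ be the sum of $D$ over the groups that start in $[\tau+h/2,\tau+h]$ and whose level satisfies $z_\ell\le h$. The grids of groups are continued past time $1$ if necessary. Put $w=\sum_{z_\ell\le h}w_\ell$. Since $a\le1/2$, we have $\min_\ell w_\ell\to\infty$, and $w\ge c\bar n$ for large $N$.

Given $\mathcal F_\tau$, the variable $X_{\tau+t}$ is Gamma with shape $a$ and scale of order $t$. Proposition 3.2, Lemma 8.1 and (A.3) give, for large $N$,
$$\mathbb E(D(\tau)\mid\mathcal F_\tau)\ge ch^{1-a}w,\qquad \mathbb E(D(\tau)^2\mid\mathcal F_\tau)\le C(h^{1-a}w)^2,$$
with constants independent of $h$. By the Paley–Zygmund inequality, $D(\tau)\ge ch^{1-a}\bar n$ with conditional probability at least $c_0>0$.

Let $\tau_1$ be the first zero of $X$, and $\tau_{k+1}$ the first zero after $\tau_k+2h$. For large $N$, $D(\tau_k)$ is $\mathcal F_{\tau_{k+1}}$-measurable. Therefore
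$$\limsup_N\mathbb P\big(\Omega_0,\ D_1^*<ch^{1-a}\bar n\big)\le(1-c_0)^k+\mathbb P(\Omega_0,\ \tau_k>1-2h).$$
On $\Omega_0$, there are almost surely infinitely many zeros in $(0,1)$. Letting $h\to0$ and then $k\to\infty$ proves tightness.

For the converse, consider the observable event $A_N=\{\min_iY_i\le\sqrt\delta\}$. The first observation after $\tau_1$ has conditional mean at most $\kappa'\delta$, so $\mathbb P(\Omega_0\setminus A_N)\to0$. Outside $\Omega_0$, the path has a positive minimum, while $\mathbb P(\min_i\eta_i\le\delta^{1/4})\le CN\delta^2\to0$. So $\mathbb P(A_N\setminus\Omega_0)\to0$. Both limits are uniform in $v$, because the law of $X/v$ does not depend on $v$. With $A_N$ in place of $\Omega_0$, the two probabilities in the statement sum to at least $\mathbb P_v(A_N)-Cu$, by (8.11). Take $u$ small. □

## Appendix

The facts below are classical; see Cox et al. (1985) and Revuz and Yor (1999, Chapter XI).

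**Transition law.** With $c_t=2\kappa/(v(\mathrm e^{\kappa t}-1))$ and $x_t=\mathrm e^{\kappa t}x$, the density of $X_t$ under $\mathbb P_x$, $x>0$, is
$$y\mapsto c_t\,\mathrm e^{-c_t(x_t+y)}\,(y/x_t)^{(a-1)/2}\,I_{a-1}\big(2c_t\sqrt{x_ty}\big),\tag{A.1}$$
where $I_{a-1}$ is the modified Bessel function. For $x=0$, the law is Gamma with shape $a$ and rate $c_t$.

**Moments.** For $t\le1$, the Burkholder–Davis–Gundy inequality gives $\|X_t\|_q\le C(x+t)$ under $\mathbb P_x$. Applied to $\mathrm e^{-\kappa t}X_t$, it then gives
$$\Big\|\sup_{u\le t}|X_u-\mathrm e^{\kappa u}x|\Big\|_q\le C(\sqrt{xt}+t).\tag{A.2}$$

**Small values.** From $\mathbb E_x\mathrm e^{-uX_t}\le(1+u/c_t)^{-a}$, we get $\mathbb P_x(X_t\le y)\le C(y/t)^a$ for $t\le1$. An integration by parts yields
$$\sup_x\mathbb E_x\,\psi(X_t/z)\le C(z/t)^a.\tag{A.3}$$

**Mixing.** The semigroup $P_t$ is diagonalized in $L^2(\nu)$ by Laguerre polynomials, with eigenvalues $\mathrm e^{k\kappa t}$, $k\ge0$. Hence
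$$\|P_tf-\nu(f)\|_{L^2(\nu)}\le\mathrm e^{\kappa t}\|f\|_{L^2(\nu)}.\tag{A.4}$$
By (A.1) and Scheffé's lemma, $P_t(x,\cdot)\to\nu$ in total variation. The stationary process is therefore absolutely regular.

**Zeros.** The process $\mathrm e^{-\kappa t}X_t$ is a deterministic time change of a squared Bessel process of dimension $2a$. For $a<1$, it reaches zero before time $1$ with positive probability, and its first zero is almost surely a limit of later zeros.
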